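# Multi-dueling Bandits with Random Utilities: Logarithmically Many Arms Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-dueling bandits in which each user has their own latent utilities and compares every pair among at most $m$ distinct arms once, through a known link function. The goal is to match the mean utility of the best of $K$ arms. We first show that for fixed $K$ and $m$, the linear link is the only one that permits sublinear regret. We then show that this obstruction decays exponentially in $m$. For the logit and probit links and $2\le m\le K\le T$, the minimax regret has order
$$Te^{-\Theta(m)}+T^{2/3}+\sqrt{KT/m}.$$
Thus comparing $\Theta(\ln T)$ arms at a time is necessary and sufficient to improve polynomially on linear regret, provided $K$ is polynomially smaller than $T$. The upper bound is attained by an efficient algorithm, MultiBridge. It holds for every analytic link with positive derivative, and for adversarial utilities. For links with $s$ derivatives, the first term becomes $Tm^{-s/2}$, which is again tight up to logarithms.

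## 1 Introduction

In the multi-armed bandit problem, each arm yields a random utility, and an agent tries to earn as much as the arm with the largest mean [4]. In the dueling bandit problem [27], the agent sees only the outcome of a comparison between two arms. Ailon, Karnin and Joachims [1] connected the two problems. In their model, the two arms draw hidden utilities, and a *link function* turns these utilities into a winning probability.

Multi-dueling bandits [6, 12, 25] let the agent select up to $m$ arms and observe all duels among them. Du, Wang and Huang [12] gave a finite-time analysis and asked how regret improves with $m$. In their bound, the coefficient of $\ln T$ changes by at most a factor of three as $m$ grows. Their arms have utility distributions, but the link is applied to the *means*. For the linear link this gives the same winning probabilities as the model of [1]. For the logit link, which both papers use in experiments, it does not.

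The difference matters in applications. A search user compares rankers on one query, and a clinician compares treatments in one trial. They respond to realized utilities, so an arm can win most of its duels and still have the smaller mean. We ask whether comparing more arms lets the agent find the arm with the largest mean, and at what cost.

Two difficulties arise. First, each user judges each pair only once. If a user repeated one duel many times, we could approximate the inverse link by a polynomial. Here every further duel involves another arm with its own unknown utility. Second, these further arms count toward the regret, and there may be few good ones.

We obtain the following results.

1. For every nonlinear link and every fixed $K$ and $m$, the regret is linear in $T$ (Theorem 1).
2. For analytic links, one round-robin among $n$ arms gives an estimate of a utility difference with bias $e^{-\Omega(n)}$ and mean squared error $O(1/n)$ (Theorem 2).
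3. This yields regret $O(Te^{-cm}+T^{2/3}+\sqrt{KT/m})$, with no logarithmic factors (Theorem 3). For logit and probit, all three terms are necessary, up to the value of $c$ (Theorem 4).
4. For links of finite smoothness, we determine the worst-case rate up to logarithms (Theorem 5).

The closest earlier work concerns heterogeneous preferences. Gölz, Haghtalab and Yang [15] show that one logit comparison per user does not identify the best mean utility. Aiyer and Shao [2] study how many *repeated* comparisons per user and task are needed to rank by mean utility in the logit model. Liu et al. [18] study average-utility regret with Plackett–Luce rankings. They show that it is linear in general and obtain sublinear bounds for slowly varying utilities. Other adversarial results use the linear link [14], or measure Condorcet or Borda regret [3, 13]. We know of no earlier sublinear utility-regret bound in the all-pairs model with a nonlinear link and unrestricted utilities.

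Estimating one utility difference among many unknown utilities is an incidental parameter problem. For the logit link, conditioning removes the nuisance parameters [16, 22]. For other links, existing approaches include the network jackknife [17] and iterated bias correction for panels [11]. We credit further tools where they are used.

## 2 Problem Setting

There are $K$ arms, indexed by $[K]=\{1,\dots,K\}$. At time $t\le T$, a user has a hidden utility vector $u_t\in[0,1]^K$. The agent selects a nonempty set $A_t$ of at most $m$ arms, where $2\le m\le K$. For each pair $\{a,b\}\subseteq A_t$, it observes $Y_{ab}=-Y_{ba}\in\{-1,1\}$. Given the utilities, the outcomes are independent of each other and of the past, and
$$\mathbb E\,Y_{ab}=f\big(u_t(a)-u_t(b)\big).$$

The link $f:[-1,1]\to[-1,1]$ is known, odd, continuous and strictly increasing. In the notation of [12], $\phi(u,v)=(1+f(u-v))/2$. The main examples are the *linear* links $f(z)=\beta z$ with $0<\beta\le1$, and, for any $\beta>0$,
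$$f_{\rm logit}(z)=\tanh(\beta z/2),\qquad f_{\rm probit}(z)=\operatorname{erf}(\beta z).$$
A link is *regular* if it is real analytic on a neighborhood of $[-1,1]$ and $f'>0$ on $[-1,1]$. All three examples are regular.

As in [1, 12], the agent is charged the average over its set:
$$R_T=\max_{a\in[K]}\ \mathbb E\sum_{t=1}^T\Big(u_t(a)-\frac1{|A_t|}\sum_{b\in A_t}u_t(b)\Big).$$

In a *stochastic instance*, all the $u_t(a)$ are independent, with laws depending only on $a$. Let $R_f^*(K,m,T)$ be the minimax regret over stochastic instances. Our upper bounds hold for every utility sequence fixed in advance. By conditioning, they also hold for stochastic instances and for utilities correlated across arms.

The horizon is known. The letters $c,C$ denote positive constants that depend only on $f$, unless stated otherwise. For a vector $v$, write $\operatorname{osc}(v)=\max_i v_i-\min_i v_i$.

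## 3 Two-Dueling Bandits and Other Fixed Sizes

We begin with two arms and the logit link. Let arm 1 have utility $1$ with probability $1/4$ and utility $0$ otherwise. Let arm 2 have a constant utility slightly below $1/4$. By strict concavity, $\frac14f(\frac34)<\frac34f(\frac14)$. So arm 2 wins most duels, although arm 1 has the larger mean. An algorithm that seeks the Condorcet winner therefore has linear utility regret. Examples of this kind appear in [15].

The next theorem shows that no algorithm and no fixed set size avoids this problem.

**Theorem 1.** *If the link $f$ is not linear, then for all $2\le m\le K$ there is $c(f,K)>0$ such that $R_f^*(K,m,T)\ge c(f,K)\,T$ for all $T$.*

*Proof sketch.* (The full proof is in Appendix A.) Give the arms $j\ge2$ constant utilities $v_j$, and give arm 1 a random utility $w$. The feedback reveals only expectations of products of the functions $f(w-v_j)$. If these always determined $\mathbb Ew$, then taking equal $v_j$ would force $f^{-1}$ to be a polynomial. For generic $v_j$, analytic continuation around branch points rules out every degree above one. $\square$

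**Remark 1.** With a linear link, $m=2$ already gives sublinear regret [1]. Theorem 1 therefore characterizes the linear link. The remaining question is how fast the linear term shrinks as $m$ grows.

## 4 MultiBridge for Multi-Dueling Bandits

### 4.1 The Bridge Estimator

Consider one user with utilities $u$, and a set $A$ of $n$ arms. We want to estimate $u_a-u_b$.

If $f$ is regular, Cauchy's estimates give an integer $L\ge2$ such that $1/L\le f'\le L$ and
$$\frac{f(z+e)-f(z)}{f'(z)}=e+\sum_{d\ge2}c_d(z)e^d,\qquad |c_d(z)|\le L^d, \tag{1}$$
whenever $z,z+e\in[-1,1]$ and $|e|\le1/(2L)$. Extend $f$ beyond $[-1,1]$ by its tangent lines at the endpoints, and set
$$\sigma=\frac1{60L^2},\quad \delta=\frac{\sigma}{32L},\quad B=\frac{72L^2}{\sigma^2},\quad \pi_d=\frac{2^{-d}}{6B},\quad \kappa=\frac{\delta^2}{2000L^2}.$$

The estimator first computes a rough fit $v$, with errors $e_{ij}=(u_i-u_j)-(v_i-v_j)$. By (1), one duel estimates $e_{ij}$ up to higher powers of $e_{ij}$. To cancel the $d$-th power, we need $d$ further estimates of $e_{ij}$. We obtain them from the identity $e_{ij}=e_{ik}+e_{kj}$, using fresh arms $k$ as bridges. The new estimates need corrections of their own, so the procedure is recursive.

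> **Algorithm 1: the Bridge estimator $Z(A;a,b)$**
>
> 1. If $a=b$ or $n<12$, return $0$. Otherwise split $A\setminus\{a,b\}$ into a pilot set $P$ and a reserve $Q$, each of size at least $n/3$.
> 2. Set $v=0$ and $Y_{ii}=0$. Repeat the following $n$ times, simultaneously for all $i\in A$:
> $$v_i\leftarrow v_i+\frac1{L|P|}\sum_{j\in P}\big(Y_{ij}-f(v_i-v_j)\big).$$
> Then divide $v$ by $\max\{1,\operatorname{osc}(v)\}$.
> 3. Return $v_a-v_b+\mathrm{Bridge}_n(a,b;\lfloor n/12\rfloor)$, clipped to $[-e^{\kappa n},e^{\kappa n}]$. If the reserve runs out, return $0$ instead.
>
> **$\mathrm{Bridge}_h(i,j;N)$.** Repeat $N$ times: take the next unused arm $k\in Q$ and evaluate $\mathrm{Edge}_h(i,k)+\mathrm{Edge}_h(k,j)$. Return the average.
>
> **$\mathrm{Edge}_h(i,j)$.** Let $z=v_i-v_j$ and $X=(Y_{ij}-f(z))/f'(z)$. If $h=0$, return $X$. Otherwise draw $D=d$ with probability $\pi_d$ for $d\ge2$, and $D=0$ with the remaining probability. If $D=0$, return $X$. If $D\ge2$, make $D$ successive calls $V_l=\mathrm{Bridge}_{h-1}(i,j;B)$ and return
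> $$X-\frac{c_D(z)}{\pi_D}\,V_1\cdots V_D.$$

Step 2 resembles the fixed-point iteration of [9]. Sampling one term of a series is a standard debiasing device [20, 23], and simulating analytic functions from independent copies of one coin is the subject of [21]. In our setting no such copies exist, and the bridges replace them.

**Theorem 2.** *Let $f$ be regular. For every set $A$ of $n$ arms, every $u\in[0,1]^A$ and all $a,b\in A$, the estimate $Z=Z(A;a,b)$ satisfies*
$$|\mathbb EZ-(u_a-u_b)|\le Ce^{-cn},\qquad \mathbb E\big(Z-(u_a-u_b)\big)^2\le C/n .$$

*Proof sketch.* (The full proof is in Appendix B.) The rough fit has error at most $\delta$, except with exponentially small probability. Averaging $B$ bridges gives second moment $O(1/B)$. A correction is a product of at least two such averages, so it can be sampled with probability of order $1/B$ while keeping a bounded second moment. The recursion is then a subcritical branching process and rarely exhausts the reserve. Each level at least halves the bias. $\square$

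**Remark 2.** For the logit link, Rasch's conditioning idea [22] gives a closed-form illustration. Let $N_+$ count the arms that lose to $a$ and beat $b$, and let $N_-$ count those that beat $a$ and lose to $b$. Put $\theta=u_a-u_b$. If arm $j$ contributes to $N_-$ with probability $r_j$, it contributes to $N_+$ with probability $e^{\beta\theta}r_j$. The harmonic numbers $H_N=\int_0^1(1-(1-x)^N)\,dx/x$ therefore satisfy
$$\mathbb E[H_{N_+}-H_{N_-}]=\beta\theta-\int_1^{e^{\beta\theta}}\prod_j(1-xr_j)\,\frac{dx}x .$$
So $(H_{N_+}-H_{N_-})/\beta$ has bias at most $(1-(1+e^\beta)^{-2})^{n-2}$. Theorem 2 needs no such algebraic structure.

### 4.2 MultiBridge

MultiBridge maintains a distribution $p$ over arms by follow-the-regularized-leader. Outside forced exploration, it draws a set in which each arm's expected share is exactly $p_i$. Comparisons in these rounds cost nothing beyond playing $p$.

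The arm of rank $i$ under $p$ can then be estimated from sets of about $\min\{i,m\}$ arms. For the top few arms, these sets are too small to remove the bias. Occasional forced rounds estimate the remaining bias. By Theorem 2, this correction has second moment $O(1/i)$, and this decay keeps the cost of forced exploration independent of $K$.

Put $\ell=m-1$ and $\gamma=T^{-1/3}$, and define
$$\psi(x)=T^{2/3}x^{3/2}+\sqrt T\,x\ln x-\sqrt{T/\ell}\,\sqrt x .$$
Let $C_0\ge1$ be a sufficiently large constant depending on $f$.

> **Algorithm 2: MultiBridge.** At each time $t$:
>
> 1. Let $p$ maximize $\langle p,\sum_{\tau<t}\hat y_\tau\rangle-\sum_i\psi(p_i)$ over the simplex. For this round, relabel the arms so that $p_1\ge\dots\ge p_K$, and put $p_{K+1}=0$.
> 2. *Playing level $k$* means the following. Draw a uniform subset $S$ of $[k]$ of size $\min\{k,\ell\}$, independently draw $J\sim p$, and play $S\cup\{J\}$. Set
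> $$w_k=\tfrac k4(p_k-p_{k+1})\ \ (k\ne\ell),\qquad w_\ell=\tfrac\ell4p_\ell,\qquad \bar p_i=\sum_kw_k\,\mathbb E\Big[\frac{\mathbf 1\{i\in S\cup\{J\}\}}{|S\cup\{J\}|}\,\Big|\,k\Big].$$
> 3. With probability $\gamma$, play level $\ell$. Otherwise, play level $k$ with probability $w_k$, or the singleton $\{i\}$ with probability $p_i-\bar p_i$. In the latter case put $k=0$ and $S=\varnothing$.
> 4. Let $\lambda_j=(1-\gamma)w_j+\gamma\mathbf 1\{j=\ell\}$. Write $Z_i(U)=Z(U\cup\{J\};i,J)$. Set
> $$G_i=\frac{\mathbf 1\{i\le k\le\ell\}}{\lambda_i+\dots+\lambda_\ell}Z_i([i])+\frac{\mathbf 1\{k=\ell\}}{\lambda_\ell}\big(Z_i([\ell])-Z_i([i])\big)\quad(i\le\ell),$$
> $$G_i=\frac{\mathbf 1\{i\in S\}}{(1-\gamma)\ell p_i/4}\,Z_i(S)\quad(i>\ell).$$
> 5. Let
> $$M_i=\frac{p_i\psi''(p_i)}8,\qquad V_i=C_0\Big(\frac1{\min\{i,\ell\}\,p_i}+\frac1{i\gamma}\Big).$$
> If $V_i>M_i$, set $\hat y_t(i)=1$. Otherwise, clip $G_i$ to $[-M_i,M_i]$ and add $V_i/M_i$ to obtain $\hat y_t(i)$.

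The regularizer is a hybrid in the spirit of [7], and its last term comes from [5]. Clipping with a compensating bonus is a known way to handle heavy tails [10]. Each round requires a separable convex optimization and polynomially many operations, given access to $f$ and its derivatives.

**Theorem 3.** *Let $f$ be regular and $2\le m\le K\le T$. For every utility sequence, MultiBridge has regret*
$$R_T\le C\Big(Te^{-cm}+T^{2/3}+\sqrt{KT/m}\Big).$$

*Proof sketch.* (The full proof is in Appendix C.) Each $G_i$ estimates $u_t(i)-\langle p,u_t\rangle$ with exponentially small bias and second moment at most $V_i$. The three terms of $\psi$ control, in order, the forced corrections, the top $\ell$ arms and the remaining arms. $\square$

### 4.3 A Matching Lower Bound

**Theorem 4.** *Let $2\le m\le K\le T$. For every nonlinear link,*
$$R_f^*(K,m,T)\ge c\big(T^{2/3}+\sqrt{KT/m}\big).$$
*For the logit and probit links, also $R_f^*(K,m,T)\ge cTe^{-Cm}$.*

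*Proof sketch.* (The full proof is in Appendix D.) For $T^{2/3}$, we use two good arms whose order can be learned only by adding bad arms. This is the costly-observation argument of partial monitoring [8]. The term $\sqrt{KT/m}$ is the usual bound for $m$ observations per round [4, 24]. The exponential term follows by moment matching, as in [26]. $\square$

**Remark 3.** For logit and probit, regret $O(T^{1-\epsilon})$ requires $m=\Omega(\epsilon\ln T)$. Conversely, for every nonlinear regular link and $C\ln T\le m\le K\le T$,
$$R_f^*(K,m,T)=\Theta\big(T^{2/3}+\sqrt{KT/m}\big).$$
If also $K\ge mT^{1/3}$, the rate is $\sqrt{KT/m}$. This could not be improved even if the utilities of the selected arms were revealed. There is no conflict with Theorem 1, in which $K$ stays fixed as $T$ grows.

## 5 Extension of the Link Function

We now replace analyticity by finite smoothness. For $s>1$, let $d_0=\lceil s\rceil-1$. Let $\mathcal F_s$ be the class of links satisfying
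$$\tfrac14\le f'\le1,\qquad |f^{(d)}|\le1\ \ (2\le d\le d_0),\qquad |f^{(d_0)}(z)-f^{(d_0)}(z')|\le|z-z'|^{s-d_0}.$$
By Taylor's theorem, (1) holds with $L=4$ and $c_d=0$ for $d>d_0$, up to a remainder of size at most $L|e|^s$. We run the same algorithms with these coefficients.

**Theorem 5.** *Let $s>1$ and $2\le m\le K\le T$, and put $\Lambda=T^{2/3}+\sqrt{KT/m}$. With constants depending only on $s$,*
$$c\Big(\frac{T}{(m\ln T)^{s/2}}+\Lambda\Big)\le\sup_{f\in\mathcal F_s}R_f^*(K,m,T)\le C\Big(T\Big(\frac{\ln m}m\Big)^{s/2}+\Lambda\Big).$$
*MultiBridge attains the upper bound for every utility sequence.*

The proof is in Appendix E.

**Remark 4.** Over this class, reducing the first term to $T^{2/3}$ takes $m=\widetilde\Theta(T^{2/(3s)})$ arms. So no finite degree of smoothness guarantees that logarithmic set sizes suffice.

## 6 Conclusion

When users differ and the link is nonlinear, the size of the comparison set determines whether the best arm can be learned. Two-dueling has linear regret, while for regular links logarithmically large sets give the optimal rate $T^{2/3}+\sqrt{KT/m}$.

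Our results assume a known link and conditionally independent duels. They do not cover duels derived from a single ranking. The constants in Algorithm 1 are large and have not been optimized, and the exact constant in $e^{-\Theta(m)}$ remains open.

## A  Proof of Theorem 1

We first prove two lemmas that are also used later.

**Lemma 1.** *Let the arms $j\ge2$ have constant utilities with maximum $v$. Consider two instances in which arm 1 has mean $v+\Delta$ and $v-\Delta$, respectively. If the two laws of an algorithm's whole interaction are within total variation $1/2$, its regret is at least $\Delta T/4$ on one instance.*

*Proof.* For each arm, the gaps to the best mean in the two instances are nonnegative and sum to at least $\Delta$. Along any sequence of sets, the two cumulative average gaps therefore sum to at least $\Delta T$. Integrate against the minimum of the two laws, which has mass at least $1/2$. $\square$

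**Lemma 2.** *Let $\mathcal H$ be a finite family of functions on $[0,1]$ that contains the constant $1$ and whose span does not contain $w\mapsto w$. Let $v\in(0,1)$. There are $\Delta_0,C_1>0$ with the following property. For each $0<\Delta\le\Delta_0$, there are laws $\nu_\pm$ on $[0,1]$ with means $v\pm\Delta$, with equal integrals on $\mathcal H$, and with $\mathrm{KL}(\nu_+,\nu_-)\le C_1\Delta^2$.*

*Proof.* Point evaluations span the dual of any finite-dimensional function space. Hence some finitely supported signed measure $\tau$ annihilates $\mathcal H$ and has $\int w\,d\tau=1$. Since $v\in(0,1)$, some finitely supported law $\nu_0$ has mean $v$ and charges every atom of $\tau$. Take $\nu_\pm=\nu_0\pm\Delta\tau$. For small $\Delta$, both are probability measures and are at least $\nu_0/2$. Thus $\mathrm{KL}\le\chi^2\le C_1\Delta^2$. $\square$

*Proof of Theorem 1.* Give the arms $j\ge2$ constant utilities $v_j\in(0,1)$, and put $x_j(w)=f(w-v_j)$. Let $\mathcal H$ consist of the products $\prod_{j\in I}x_j$ for $I\subseteq\{2,\dots,K\}$. Given that arm 1 has utility $w$, the probability of any feedback on any set lies in the span of $\mathcal H$.

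It suffices to choose the $v_j$ so that $w$ is not in this span. Lemma 2, with $v=\max_jv_j$, then gives two instances with identical feedback laws, and Lemma 1 gives regret $\Delta_0T/4$.

Suppose instead that $w$ is in the span for every choice. Taking all $v_j$ equal to $v$ shows that $g=f^{-1}$ agrees with a polynomial on $[f(-v),f(1-v)]$. Any two of these intervals share a neighborhood of $0$, so $g$ is a single polynomial on the whole range of $f$. Its degree is at least two, because $f$ is not linear.

Let $\Sigma\subset\mathbb C$ be the finite set of critical values of $g$. Choose the $v_j$ so that the sets $\Sigma+v_j$ are pairwise disjoint. Let $\Omega$ be the complement of their union, and fix $w_0\in\Omega\cap(0,1)$. Near $w_0$, each $x_j$ is a holomorphic branch of the solution of $g(x)=w-v_j$. It continues along every path that avoids $\Sigma+v_j$.

We claim that for each $j$, some loop in $\Omega$ changes $x_j$ and fixes all the other $x_i$. Join $x_j(w_0)$ to a different root of $g(x)=w_0-v_j$ by a path avoiding the finitely many $x$ with $g(x)+v_j\notin\Omega$. The image of this path is a loop that changes $x_j$. The fundamental group of $\Omega$ is generated by loops that each circle one puncture, so one such loop changes $x_j$. A loop around a puncture outside $\Sigma+v_i$ is contractible in $\mathbb C\setminus(\Sigma+v_i)$, and so fixes $x_i$. Our loop must therefore circle a point of $\Sigma+v_j$, and by disjointness it fixes every other $x_i$.

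Write the assumed identity as $w=F_0+F_1x_j$, where $F_0$ and $F_1$ are multi-affine polynomials in the other $x_i$. Continuing it along this loop gives $F_1\cdot(x_j-\tilde x_j)=0$ with $\tilde x_j\ne x_j$. Hence $F_1$ vanishes near $w_0$, and $w=F_0$ there. Removing the variables one at a time shows that $w$ is constant near $w_0$, a contradiction. $\square$

## B  Proof of Theorem 2

We treat regular links and links in $\mathcal F_s$ together. Bounded $n$ can be absorbed into $C$, so assume that $n\ge12$ and $a\ne b$. Write $e=u-v$, $e_{ij}=e_i-e_j$ and $\theta=u_a-u_b$.

**Lemma 3.** *After Step 2 of Algorithm 1, $\Pr(\operatorname{osc}(e)>\delta)\le Ce^{-4\kappa n}$. Moreover, $\mathbb E\operatorname{osc}(e)^q\le C_q(\ln n/n)^{q/2}$ for each $q\ge1$.*

*Proof.* Let $\xi_i=|P|^{-1}\sum_{j\in P}(Y_{ij}-f(u_i-u_j))$. By the mean value theorem, one iteration is
$$e_i\leftarrow e_i-\frac1{L|P|}\sum_{j\in P}s_{ij}(e_i-e_j)-\frac{\xi_i}L,\qquad s_{ij}\in[1/L,L].$$
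Apart from the last term, this applies a stochastic matrix whose entries in the columns $j\in P$ are all at least $1/(L^2|P|)$. So the new oscillation is at most $(1-L^{-2})\operatorname{osc}(e)+2\|\xi\|_\infty/L$.

After $n$ iterations it is at most $\rho=(1-L^{-2})^n+2L\|\xi\|_\infty$. Then $\operatorname{osc}(v)\le1+\rho$, so rescaling changes each difference by at most $\rho$. Thus the final error has $\operatorname{osc}(e)\le2\rho$.

Hoeffding's inequality gives $\Pr(\|\xi\|_\infty>x)\le2ne^{-nx^2/6}$. Taking $x=\delta/(8L)$ proves the first claim, and integrating the tail proves the second. $\square$

Step 2 reads only duels that involve $P$, and Step 3 reads none of these. Step 3 also reads no duel twice. Indeed, each duel it reads is one of the two duels assigned to its more recently taken endpoint.

Condition on the duels involving $P$, and suppose that $\operatorname{osc}(e)\le\delta$. For the analysis, extend the reserve by infinitely many fictitious arms that have the same $u$ and $v$ values as $a$ and have independent duels. Put $\omega=0$ for regular links and $\omega=L\operatorname{osc}(e)^s$ for links in $\mathcal F_s$. Then $\omega\le\sigma/32$, and $\omega$ bounds the remainder in (1). Define
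$$b_h=2^{-h}\sigma/16+2\omega\le\sigma/8 .$$

**Lemma 4.** *In the extended procedure, conditionally on everything preceding the call, $W=\mathrm{Edge}_h(i,j)$ and $V=\mathrm{Bridge}_h(i,j;N)$ satisfy*
$$|\mathbb EW-e_{ij}|\le b_h,\qquad \|W\|_2\le3L, \tag{2}$$
$$|\mathbb EV-e_{ij}|\le2b_h,\qquad \|V-e_{ij}\|_2\le3L\sqrt{2/N}+2b_h. \tag{3}$$

*Proof.* First, (2) implies (3) at the same level. Since $e_{ik}+e_{kj}=e_{ij}$, the variable $N(V-e_{ij})$ is a sum of $2N$ successive Edge errors. Each error is a conditional bias of size at most $b_h$, plus a martingale difference of variance at most $9L^2$.

We prove (2) by induction on $h$. We always have $|X|\le2L$, and by (1),
$$\Big|\mathbb EX-e_{ij}-\sum_{d\ge2}c_d(z)e_{ij}^d\Big|\le\omega .$$
For $h=0$, the bias is at most $2L^2\delta^2+\omega\le b_0$.

Assume (2) at level $h$. Since $3L\sqrt{2/B}=\sigma/2$, each call $V_l=\mathrm{Bridge}_h(i,j;B)$ has conditional $L^2$ norm at most $\delta+\sigma/2+\sigma/4\le\sigma$. Use successive conditioning and the identity
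$$V_1\cdots V_d-e_{ij}^d=\sum_{l=1}^dV_1\cdots V_{l-1}(V_l-e_{ij})\,e_{ij}^{d-l}.$$
Given $D=d$, these yield
$$\mathbb E(V_1\cdots V_d)^2\le\sigma^{2d},\qquad |\mathbb E[V_1\cdots V_d]-e_{ij}^d|\le2b_h\,d\,\sigma^{d-1}.$$

Since $\sum_{d\ge2}dx^{d-1}\le6x$ for $0\le x\le1/2$, the bias at level $h+1$ is at most
$$\omega+2b_h\sum_{d\ge2}dL^d\sigma^{d-1}\le\omega+12L^2\sigma b_h\le\omega+b_h/2=b_{h+1}.$$
The correction subtracted from $X$ has second moment at most
$$\sum_{d\ge2}\frac{(L\sigma)^{2d}}{\pi_d}=6B\sum_{d\ge2}(2L^2\sigma^2)^d\le48BL^4\sigma^4=3456L^6\sigma^2\le L^2.$$
Hence $\|W\|_2\le3L$. $\square$

**Lemma 5.** *The extended procedure takes more than $|Q|$ arms with probability at most $e^{-cn}$.*

*Proof.* Let $r=\lfloor n/12\rfloor$, so that $|Q|\ge4r$ and $r\ge n/24$. Each arm taken starts two Edge calls, which directly request at most $\zeta=B(D+D')$ further arms. Here $D$ and $D'$ are independent. So the number of arms taken is dominated by the total size of a Galton–Watson forest with $r$ roots and offspring law $\zeta$.

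We have $\mathbb E\zeta=2B\sum_{d\ge2}d\pi_d=1/2$, and $\zeta$ has a finite exponential moment. A total size above $4r$ requires the first $4r$ offspring counts to sum to more than $3r$. Their expected sum is $2r$, so a Chernoff bound gives probability at most $e^{-cr}$. $\square$

*Proof of Theorem 2.* Let $Z^\circ$ be the unclipped output of the extended procedure. On the event $\operatorname{osc}(e)\le\delta$, inequality (3) with $h=n$ and $N=r$ gives the conditional bounds
$$|\mathbb EZ^\circ-\theta|\le2^{-n}+4\omega,\qquad \mathbb E(Z^\circ-\theta)^2\le C(1/n+\omega^2).$$
In particular, $\mathbb E(Z^\circ)^2\le C$. The real and extended runs coincide unless the reserve runs out. By Lemma 5 and Cauchy–Schwarz,
$$\mathbb E|Z-Z^\circ|\le\|Z^\circ\|_2\,e^{-cn/2}+e^{-\kappa n}\,\mathbb E(Z^\circ)^2\le Ce^{-c'n}.$$
Clipping does not increase the distance to $\theta\in[-1,1]$. Running out of arms adds at most $e^{-cn}$ to the mean squared error.

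On the event $\operatorname{osc}(e)>\delta$, we use $|Z-\theta|\le2e^{\kappa n}$. By Lemma 3, this event contributes at most $Ce^{-2\kappa n}$ to both the bias and the mean squared error. Altogether,
$$|\mathbb EZ-\theta|\le Ce^{-cn}+4\,\mathbb E\omega,\qquad \mathbb E(Z-\theta)^2\le C(1/n+\mathbb E\omega^2). \tag{4}$$
For regular links $\omega=0$, which proves the theorem. $\square$

## C  Proof of Theorem 3

We use only two properties of the estimator. Its mean squared error on $n$ arms is at most $C/n$, and its bias on $m-1$ or $m$ arms is at most some $\varepsilon_m$. We show that
$$R_T\le2\varepsilon_mT+C\big(T^{2/3}+\sqrt{KT/m}\big). \tag{5}$$
Theorem 3 follows with $\varepsilon_m=Ce^{-cm}$.

We may assume $T\ge64$. Since $\psi'(0+)=-\infty$, every $p_i$ is positive. In the next two lemmas, we fix a round, condition on the past, and write $y_i=u_t(i)-\langle p,u_t\rangle\in[-1,1]$.

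**Lemma 6.** *Step 3 of Algorithm 2 defines a probability distribution. The expected average utility of the played set is at least $\langle p,u_t\rangle-\gamma$.*

*Proof.* At level $k$, $\mathbb E[\mathbf 1\{i\in S\}/|S|]=\mathbf 1\{i\le k\}/k$. Also,
$$\sum_{k\ge i}\frac{w_k}k=\frac{p_i+\mathbf 1\{i\le\ell\}\,p_{\ell+1}}4\le\frac{p_i}2 .$$
Summing over $i$ gives $\sum_kw_k\le1/2$. The share of arm $i$ in $S\cup\{J\}$ is at most $\mathbf 1\{i\in S\}/|S|+\mathbf 1\{J=i\}$, so $\bar p_i\le p_i$.

Since $\sum_i\bar p_i=\sum_kw_k$, the probabilities in Step 3 sum to one. Outside forced exploration, the expected share of arm $i$ is $\bar p_i+(p_i-\bar p_i)=p_i$. $\square$

**Lemma 7.** *For every arm $i$, we have $\hat y_t(i)\le2M_i$, $\ \mathbb E\hat y_t(i)^2\le4V_i$, and*
$$y_i-\varepsilon_m\le\mathbb E\hat y_t(i)\le y_i+\varepsilon_m+2V_i/M_i .$$

*Proof.* The anchor $J$ is drawn independently of the level and of $S$. The law of the duels within a subset does not depend on the other arms played.

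For $i\le\ell$, the two terms involving $Z_i([i])$ therefore cancel in expectation, and $\mathbb EG_i=\mathbb EZ_i([\ell])$. For $i>\ell$,
$$\Pr(i\in S)=\sum_{k\ge i}\lambda_k\frac\ell k=\frac{(1-\gamma)\ell p_i}4,$$
so $\mathbb EG_i=\mathbb E[Z_i(S)\mid i\in S]$. In both cases the estimator uses $m-1$ or $m$ arms, and hence $|\mathbb EG_i-y_i|\le\varepsilon_m$.

Every $Z_i(\cdot)$ has second moment at most $C$. For $i\le\ell$, we have $\lambda_i+\dots+\lambda_\ell\ge ip_i/8$ and $\lambda_\ell\ge\gamma$. We also have $\mathbb E(Z_i([\ell])-Z_i([i]))^2\le C/i$, because both terms estimate $u_t(i)-u_t(J)$ from at least $i$ arms. Thus $\mathbb EG_i^2\le V_i$ for all $i$, if $C_0$ is large enough.

Note that $V_i\ge1$ and $M_i\ge\sqrt T/8\ge1$. If $V_i\le M_i$, clipping changes the mean by at most $\mathbb EG_i^2/M_i\le V_i/M_i\le1$, and all the claims follow. If $V_i>M_i$, they follow from $y_i\le1\le y_i+2V_i/M_i$. $\square$

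*Proof of (5).* Let $\Psi(p)=\sum_i\psi(p_i)$, and let $D_\psi$ be the Bregman divergence of $\psi$. The standard follow-the-regularized-leader inequality [19, Chapter 28] gives, for every arm $a$,
$$\sum_t\big(\hat y_t(a)-\langle p_t,\hat y_t\rangle\big)\le\max\Psi-\min\Psi+\sum_{t,i}\ \sup_{x\ge0}\big\{\hat y_t(i)(x-p_{t,i})-D_\psi(x,p_{t,i})\big\}.$$
On the simplex,
$$\max\Psi-\min\Psi\le T^{2/3}+\sqrt T\ln K+\sqrt{KT/\ell}.$$

Fix a round. We have
$$\psi''(x)=\tfrac34T^{2/3}x^{-1/2}+\sqrt T\,x^{-1}+\tfrac14\sqrt{T/\ell}\,x^{-3/2},$$
so $\psi''\ge\psi''(p_i)/4$ on $(0,2p_i]$. Since $\hat y_t(i)\le p_i\psi''(p_i)/4$, the concave function in braces has nonpositive derivative at $2p_i$. Its supremum is therefore attained on $[0,2p_i]$, where $D_\psi(x,p_i)\ge\psi''(p_i)(x-p_i)^2/8$. So the supremum is at most $2\hat y_t(i)^2/\psi''(p_i)$.

Put $\Gamma_t=\sum_iV_i/\psi''(p_i)$. By Lemma 7, the suprema in round $t$ have expected sum at most $8\Gamma_t$. The same lemma and $\langle p,y\rangle=0$ give
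$$y_a\le\mathbb E\big[\hat y_t(a)-\langle p,\hat y_t\rangle\big]+2\varepsilon_m+16\Gamma_t .$$
Together with Lemma 6, this yields
$$R_T\le\max\Psi-\min\Psi+(2\varepsilon_m+\gamma)T+24\sum_t\mathbb E\Gamma_t .$$

Finally, bound each part of $V_i$ using one term of $\psi''$:
$$\frac{\Gamma_t}{C_0}\le\frac1{\sqrt T}\sum_{i\le\ell}\frac1i+\frac4{\sqrt{\ell T}}\sum_{i>\ell}\sqrt{p_i}+\frac{4}{3\gamma T^{2/3}}\sum_i\frac{\sqrt{p_i}}i .$$
By Cauchy–Schwarz, $\sum_i\sqrt{p_i}\le\sqrt K$ and $\sum_i\sqrt{p_i}/i\le\pi/\sqrt6$. Hence
$$T\Gamma_t\le C\big(\sqrt T(1+\ln K)+\sqrt{KT/\ell}+T^{2/3}\big).$$
Since $K\le T$ and $\ell\ge m/2$, inequality (5) follows. $\square$

## D  Proof of Theorem 4

It suffices to prove each term separately.

**The term $T^{2/3}$.** Since $f$ is not linear, there is $v\in(0,1)$ such that $w\mapsto f(w-v)$ is not affine on $[0,1]$. Apply Lemma 2 with $\mathcal H=\{1,f(\cdot-v)\}$ and
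$$\Delta=\min\{\Delta_0,(2C_1)^{-1/2}\}\,T^{-1/3}.$$
Give arm 1 the law $\nu_\pm$, arm 2 the utility $v$, and all other arms the utility $0$.

Subsets of $\{1,2\}$ have the same feedback law in both instances. In any other set, at least a third of the arms have utility $0$, so playing it costs at least $v/3$. Let $N$ be the expected number of such plays under $\nu_+$.

If $N\ge T^{2/3}$, the regret is at least $vT^{2/3}/3$. Otherwise, the chain rule and data processing bound the KL divergence between the two interactions by $C_1\Delta^2N\le1/2$. Pinsker's inequality and Lemma 1 then give regret at least $\Delta T/4$.

**The term $\sqrt{KT/m}$.** Reveal the utilities of the played arms. This can only help, since the agent can then simulate the duels. Let $\Delta=\frac18\sqrt{K/(mT)}$. In instance $0$, all arms are $\mathrm{Bernoulli}(1/2)$. In instance $a$, arm $a$ has mean $1/2+\Delta$ instead.

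Let $N_a$ count the sets that contain $a$, and let $W_a=\sum_t\mathbf 1\{a\in A_t\}/|A_t|$. Then $\sum_aN_a\le mT$ and $\sum_aW_a=T$. The divergence from instance $0$ to instance $a$ is at most $4\Delta^2\,\mathbb E_0N_a$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_a\mathbb E_aW_a\le\frac TK+T\Delta\sqrt{\frac{2mT}K}\le\frac{3T}4 .$$
So some instance has regret $\Delta(T-\mathbb E_aW_a)\ge\sqrt{KT/m}/32$.

**The term $Te^{-Cm}$.** Let $g=f^{-1}$. For an odd integer $k$ and a step $\eta>0$, put $x_j=(j-k/2)\eta$ for $0\le j\le k$. Give the arms $2,\dots,K$ utility $1/2$, and give arm 1 utility
$$\tfrac12+g(x_j)\quad\text{with probability }2^{1-k}\tbinom kj . \tag{6}$$
In one instance $j$ ranges over odd values, and in the other it ranges over even values. The map $j\mapsto k-j$ exchanges the instances, and $g$ is odd. So the two means are $1/2\pm\Delta$, where
$$\Delta=2^{-k}\Big|\sum_j(-1)^{k-j}\tbinom kj\,g(x_j)\Big| .$$

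Take the odd $k\in\{m,m+1\}$, and let $\eta=2f(1/2)/k$. All utilities then lie in $[0,1]$. Given $x_j$, every feedback probability is a polynomial in $x_j$ of degree at most $m-1$. Its $k$-th finite difference vanishes, so the two instances have identical feedback laws.

For both links, $g(x)=\sum_{d\text{ odd}}g_dx^d$ on $(-1,1)$, with $g_d\ge(\sqrt\pi/2)^d/(\beta d)$. For logit, $g_d=2/(\beta d)$. For probit, we use the classical expansion
$$\operatorname{erf}^{-1}(x)=\sum_{l\ge0}\frac{a_l}{2l+1}\Big(\frac{\sqrt\pi}2x\Big)^{2l+1},\qquad a_0=1,\quad a_l=\sum_{i=0}^{l-1}\frac{a_ia_{l-1-i}}{(i+1)(2i+1)},$$
in which the term $i=0$ shows that $a_l\ge a_{l-1}\ge1$.

Since $k$ is odd, $g^{(k)}$ has only even powers, with nonnegative coefficients. Thus $g^{(k)}\ge k!\,g_k$ everywhere. The mean value theorem for finite differences and $k!\ge(k/e)^k$ give
$$\Delta\ge(\eta/2)^k\,k!\,g_k\ge\big(f(1/2)/e\big)^kg_k\ge e^{-Cm}.$$
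Lemma 1 completes the proof. $\square$

## E  Proof of Theorem 5

**Upper bound.** Lemma 3 gives $\mathbb E\omega\le C(\ln n/n)^{s/2}$. It also gives $\mathbb E\omega^2\le C(\ln n/n)^s\le C'/n$, because $s>1$. By (4), the two properties used in Appendix C hold with $\varepsilon_m=C(\ln m/m)^{s/2}$. Now apply (5).

**Lower bound.** Theorem 4, applied to one fixed nonlinear member of $\mathcal F_s$, gives the term $\Lambda$.

For the other term, let $k$ be the smallest odd integer that is at least $\max\{3,\min\{m,\log_2(2T)\}\}$. Put $\eta=1/(6\sqrt{km})$. Then $k\le2m$ and $k=O(\ln T)$, and the points $x_j=(j-k/2)\eta$ lie in $[-1/8,1/8]$.

Fix a smooth odd function $\chi$ of period $2$ that equals $1$ on $[1/4,3/4]$. Define
$$f(z)=\frac z2+\alpha\,\chi\Big(\frac z{2\eta}\Big),\qquad\alpha=c_s\eta^s .$$
The $d$-th derivative of the perturbation is $O(c_s\eta^{s-d})$, and the required Hölder seminorm is $O(c_s)$. So for small $c_s$, we have $f\in\mathcal F_s$ and $\alpha\le\eta/4$.

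The numbers $\chi_j=\chi(j-k/2)$ alternate between $1$ and $-1$. Because $\chi$ is constant within distance $1/4$ of each half-integer,
$$f^{-1}(x_j)=2x_j-2\alpha\chi_j\in[-1/2,1/2].$$
Since $k\ge3$, the two instances in (6) therefore have $\Delta=2\alpha$.

It remains to bound the distance between their feedback laws. Given $x=x_j$, the duels of arm 1 are $N\le m-1$ independent signs with mean $x$, and all other duels are fair coins. Let $P_x$ be the law of these $N$ signs. Then
$$\partial_x^kP_x(y)=k!\,P_x(y)\sum_{|I|=k}\ \prod_{i\in I}\frac{y_i}{1+xy_i}.$$
For $|x|\le1/8$, the factors are independent and centered under $P_x$, with variance $1/(1-x^2)\le2$. By orthogonality,
$$\|\partial_x^kP_x\|_1\le k!\sqrt{2^k\tbinom Nk}\le(2km)^{k/2}.$$

The two mixtures differ by $2^{1-k}$ times a $k$-th finite difference of $P_x$ with step $\eta$. Their total variation distance is therefore at most $2^{-k}(\eta\sqrt{2km})^k\le2^{-k}$, and it is zero if $k\ge m$. By the choice of $k$, it is at most $1/(2T)$ for every set.

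Coupling round by round, the two interactions are within total variation $1/2$. Lemma 1 gives regret at least $\alpha T/2\ge cT(m\ln T)^{-s/2}$. $\square$
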